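# Asymptotically Optimal $k$-Limited-Access Schemes with Bit-Level Access and Quasi-Polynomial Message Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmoose, Song, Cardone and Fragouli proposed $k$-limited-access schemes to protect the clients of an index code from one another. Such a scheme re-encodes the $T$ transmissions of a binary linear index code so that each client needs only $k$ of the new ones. For the worst case of $2^T-1$ clients, they showed that $\Theta(k2^{T/k})$ transmissions are necessary and sufficient when each bit position of the messages is coded separately. This paper codes across the $F$ bits of a message and lets each client read $kF$ individual bits. For every fixed $k>1$, we show that $F=2^{(\log T)^{O(1)}}$ suffices to bring the cost down to $(1+o(1))\frac{k}{k-1}T$ transmissions. No re-encoding, linear or not, is asymptotically better at any message length. We also show that, for every fixed $k>1$ and $\varepsilon>0$, some length $F$ independent of $T$ gives cost $O(2^{\varepsilon T})$. The schemes are linear, and the bits assigned to any one client reveal only the combination that it needs.

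## I. Introduction

Index coding saves bandwidth by mixing the messages requested by different clients [4]. This mixing also gives each client information about the others. To limit it, Karmoose et al. [1]–[3] asked how many transmissions are needed if each client may use only $k$ of them.

In their formulation, a linear index code with $T$ transmissions is given, and each client needs one linear combination of these transmissions. The worst case, called *full-space covering*, occurs when all $2^T-1$ nonzero combinations are needed. The main result of [1] is that this case costs $\Theta(k2^{T/k})$ transmissions. Constant access thus appears to require an exponentially long broadcast.

That result treats each $F$-bit message as one indivisible symbol. Suppose instead that the server may code across bit positions and that each client reads $kF$ bits, as in locally decodable index coding [5], [6]. A natural tool is then coded caching [7]: a client reads a few bit positions in full and uses them as a cache. Applied directly, however, this treats each client as a separate user and broadcasts $\Omega(2^T)$ bits (see Section IV). It only moves the exponential from the number of transmissions to their length.

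We show that the exponential can be removed from both. For every fixed $k>1$, our contributions are as follows.

1. We construct a scheme with $(1+o(1))\frac{k}{k-1}T$ transmissions and message length quasi-polynomial in $T$. For instance, $k=2$ costs about $2T$ transmissions instead of about $2^{T/2}$. A matching lower bound holds at every message length.
2. We show that the exponent $T/k$ can be replaced by $\varepsilon T$ with a message length that depends only on $k$ and $\varepsilon$.
3. In both schemes, a client that sees only its assigned bits learns only its own combination.

The results have a geometric source. A combination $\mathbf d\in\mathbb F_2^T$ acts on $F$-bit messages through the rank-$F$ matrix $\mathbf d\otimes\mathbf I_F$. We find a quasi-polynomial list of rank-one matrices such that each of these exponentially many matrices is a sum of $(1+o(1))F$ members of the list.

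Section II states the problem and earlier bounds. Section III presents the results. Section IV treats short lists of combinations, and Section V builds the full-space schemes from them. Section VI discusses related work.

## II. Problem Formulation and Previous Results

**Notation.** We write $[n]=\{1,\dots,n\}$ and take logarithms in base 2. Vectors are rows over $\mathbb F_2$ unless stated otherwise. The symbols $\mathbf e_x$, $\mathbf I_F$ and $\otimes$ denote a unit vector, an identity matrix and the Kronecker product. By $\mathrm{poly}(\cdot)$ we mean a quantity bounded by a polynomial with absolute constants.

**Index Coding.** The rows of $\mathbf B\in\mathbb F_2^{m\times F}$ are the messages. A linear index code is a matrix $\mathbf A\in\mathbb F_2^{T\times m}$ of rank $T$, and its transmissions are the rows of $\mathbf Y=\mathbf A\mathbf B$. Client $i$ has a nonzero decoding vector $\mathbf d_i\in\mathbb F_2^T$. The vector $\mathbf g_i=\mathbf d_i\mathbf A$ involves the requested message and otherwise only the client's side information. Hence it suffices for the client to obtain $\mathbf d_i\mathbf Y=\mathbf g_i\mathbf B$.

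**Problem Formulation.** As in [1], the task is to re-encode $\mathbf Y$.

**Definition II.1.** A *scheme* of length $F$ and access $k$ maps each $\mathbf Y\in\mathbb F_2^{T\times F}$, possibly using randomness, to bits $Z_1,\dots,Z_N$. For every nonzero $\mathbf d\in\mathbb F_2^T$ there must be a fixed set $\mathcal R_{\mathbf d}\subseteq[N]$, of size at most $kF$, such that $Z_{\mathcal R_{\mathbf d}}$ determines $\mathbf d\mathbf Y$. The *cost* of the scheme is $N/F$, and $T_k(F)$ denotes the least cost.

The scheme is *linear* if each $Z_j$ is linear in $\mathbf Y$ and the server's random bits. It is *private* if, for every $\mathbf d$, the distribution of $Z_{\mathcal R_{\mathbf d}}$ depends on $\mathbf Y$ only through $\mathbf d\mathbf Y$.

Here $k$ need not be an integer. A scheme applies to every index code of rank $T$, whatever its number of clients. If $\mathbf y$ is the column formed by concatenating the rows of $\mathbf Y$, then client $\mathbf d$ wants $(\mathbf d\otimes\mathbf I_F)\mathbf y$.

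To interpret privacy, let the server choose $\mathbf A$ as a uniformly random basis of its row space, and tell client $i$ only $\mathbf d_i$ and $\mathbf g_i$. Then $\mathbf d_i$ is uniform among nonzero vectors. Under a private scheme, the client's view can therefore be generated from $T$, $\mathbf g_i$ and $\mathbf g_i\mathbf B$ alone. Unlike in [3], no other coefficient vectors are disclosed. This guarantee concerns one client confined to its assigned bits. It does not cover collusion or a client that reads the whole broadcast.

We will use *padding*: cut the messages into blocks of length $F_0$, fill the last block with zeros, and encode the blocks independently. For $F\ge hF_0$, this turns a scheme of length $F_0$ into one of length $F$. It multiplies cost and access by at most $1+1/h$, and it preserves linearity and privacy.

The previous result is the following.

**Lemma II.1** ([1, Theorem III.1 and Lemma III.2]). *For integers $1\le k<\lceil T/2\rceil$, the least cost of a deterministic linear scheme with $F=1$ is $\Theta(k2^{T/k})$.*

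Its counting argument extends to all lengths, but it weakens as $F$ grows.

**Lemma II.2.** *For all $T$, $k$ and $F$, we have $F\,T_k(F)+1\ge 2^{(T-k)/(kF)}$.*

**Proof:** Fix a set of at most $kF$ broadcast bits. The vectors $\mathbf d$ for which these bits determine $\mathbf d\mathbf Y$ form a subspace. Its dimension is at most $k$, since $r$ independent combinations take $2^{rF}$ joint values. There are at most $(N+1)^{kF}$ such sets, and their subspaces cover $\mathbb F_2^T$. Hence $2^k(N+1)^{kF}\ge2^T$. $\blacksquare$

If clients had to read $k$ whole $F$-bit packets, the same argument would give cost at least $2^{(T-k)/k}-1$ for every $F$. Access below the packet level is therefore necessary for our results.

## III. Improved Schemes for Full-Space Covering

**Theorem III.1.** *There is an absolute constant $C$ with the following property. Fix $k>1$. As $T\to\infty$, uniformly over all $F\ge2^{(\log T)^C}$,*

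$$T_k(F)=(1+o(1))\,\frac{k}{k-1}\,T .$$

*The upper bound is attained by a private linear scheme. The lower bound $T_k(F)\ge\frac{k}{k-1}T-O_k(\log T)$ holds for every $F\ge1$.*

**Theorem III.2.** *There is an absolute constant $c>0$ with the following property. For every $k>1$ there is $F_0(k)$ such that, for all $F\ge F_0(k)$ and all $T$,*

$$\log T_k(F)\le \frac{T}{2^{(\log F)^c}}+\log F .$$

*This bound is attained by a private linear scheme.*

For fixed $k>1$ and growing $T$, the bounds compare as follows.

| Message length | Number of transmissions |
|---|---|
| $F=1$ (integer $k$, linear) [1] | $\Theta(k2^{T/k})$ |
| fixed $F\ge F_0(k)$ | between $\Omega(2^{T/(kF)})$ and $O\big(2^{T/2^{(\log F)^c}}\big)$ |
| $F\ge 2^{(\log T)^C}$ | $(1+o(1))\frac{k}{k-1}T$ |

By Lemma II.2, polynomial cost requires $F=\Omega(T/\log T)$. We do not determine whether a polynomial message length suffices. The results are asymptotic, and we have not optimized $C$ or $c$.

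The scheme of [1] splits $\mathbf d$ into $k$ parts and tabulates every possible value of each part. Our schemes also use tables, but first replace $\mathbf d$ by a representation whose parts take far fewer values.

**Definition III.1.** Fix a list of column vectors $\mathbf f_1,\dots,\mathbf f_K\in\mathbb F_2^F$, called *decoding columns*. An *atom* on the column $\mathbf f_\kappa$ is a matrix $\mathbf f_\kappa\mathbf z$, where $\mathbf z$ is a row vector.

An atom tells the client to read the bit $\mathbf z\mathbf y$ and add that multiple of $\mathbf f_\kappa$ to its output. The server can add up atoms on the same column in advance, so that together they cost one read. The number of columns thus governs the access, while the number of atoms used governs the table size. The next theorem makes both small.

**Theorem III.3.** *For every integer $h\ge2$ there are a length $F_h$ with $2^h\le F_h\le2^{\mathrm{poly}(h)}$, at most $(1+2/h)F_h$ decoding columns, and a list of at most $2^{\mathrm{poly}(h)}$ atoms on these columns, with the following property. For every $\mathbf d\in\mathbb F_2^{2^h}$, the matrix $\mathbf d\otimes\mathbf I_{F_h}$ is a sum of at most $37h^2F_h$ atoms of the list.*

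The proof doubles the dimension $h$ times. Each doubling doubles the number of atoms used. We restore that number by merging atoms in small batches. Only quasi-polynomially many batches are possible, so each merge is a covering problem for a short list of vectors. We study such problems next.

## IV. Partial-Space Covering

We use a version of the placement delivery arrays of coded caching [8], [10].

**Definition IV.1.** An *array* for $n$ users consists of a finite set $\mathcal X$ of positions, a finite set $\mathcal S$ of symbols, and injections $\pi_1,\dots,\pi_n:\mathcal X\to\mathcal S$. The *collision set* of user $u$ is

$$\mathcal C_u=\{x\in\mathcal X:\ \pi_{u'}(x)\in\pi_u(\mathcal X)\text{ for some }u'\ne u\}.$$

Given $\mathbf v_1,\dots,\mathbf v_n\in\mathbb F_2^\ell$, associate with each symbol $\sigma$ the row and the column

$$\mathbf z_\sigma=\sum_{(u,x):\,\pi_u(x)=\sigma}\mathbf v_u\otimes\mathbf e_x,\qquad \mathbf w_\sigma=\sum_{(u,x):\,\pi_u(x)=\sigma}\mathbf e_x^{\top}.$$

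Suppose $\pi_{u'}(x')=\pi_u(x)$ with $(u',x')\ne(u,x)$. Injectivity gives $u'\neq u$, and hence $x'\in\mathcal C_u$. Therefore

$$\mathbf z_{\pi_u(x)}-\mathbf v_u\otimes\mathbf e_x\ \text{ is supported on }[\ell]\times\mathcal C_u. \tag{1}$$

**Example:** Let $\mathcal X=\mathbb Z_q^n$ and $\mathcal S=\mathcal X\times\mathbb Z_q$. Let $\pi_u$ set the $u$-th coordinate to zero and record its old value. Then $\mathcal C_u\subseteq\{x:x_u=0\}$.

For $n=q=2$, the symbol $\sigma=(00,1)$ has

$$\mathbf z_\sigma=\mathbf v_1\otimes\mathbf e_{10}+\mathbf v_2\otimes\mathbf e_{01},\qquad \mathbf w_\sigma=(\mathbf e_{10}+\mathbf e_{01})^\top .$$

User 1 needs this bit at position $10$, and user 2 needs it at position $01$. Both can use the same column $\mathbf w_\sigma$, because each then spoils only a position in its own collision set.

The example has exponentially many positions. Nearly the same ratios can be obtained with quasi-polynomially many.

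**Lemma IV.1** (Proof in Appendix 1). *For integers $n,q\ge1$ and $0<\eta\le1$, there is an array for $n$ users with*

$$|\mathcal S|\le(1+\eta)q|\mathcal X|,\qquad |\mathcal C_u|\le\frac{1+\eta}{q}|\mathcal X|,\qquad \log|\mathcal X|\le\mathrm{poly}\big(\log(2nq),1/\eta\big).$$

The first use of an array is the delivery rule of coded caching with linear demands [7], [9].

**Lemma IV.2.** *Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb F_2^\ell$, let $q,\eta$ be as in Lemma IV.1, and put $F=|\mathcal X|$. There is a list of at most $(\ell+(1+\eta)q)F$ vectors in $\mathbb F_2^{\ell F}$, including all unit vectors, with the following property. For each $u$, some $(1+(1+\eta)\ell/q)F$ or fewer members of the list span all rows of $\mathbf v_u\otimes\mathbf I_F$.*

**Proof:** List the unit vectors and all $\mathbf z_\sigma$. User $u$ takes the unit vectors indexed by $[\ell]\times\mathcal C_u$ and the $F$ vectors $\mathbf z_{\pi_u(x)}$. The claim follows from (1). $\blacksquare$

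Applying this lemma to all $2^T-1$ clients gives an exponentially long broadcast, and a better array would not help. Indeed, if every $|\mathcal C_u|\le|\mathcal X|/2$, then some position $x$ lies outside at least $n/2$ collision sets. The corresponding symbols $\pi_u(x)$ are distinct, so $|\mathcal S|\ge n/2$.

The next lemma is the main step. It uses one array to give all users the same decoding columns. It then applies Lemma IV.2 to those columns to reduce their number.

**Lemma IV.3.** *Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb F_2^\ell$, and let $p,q$ be positive integers. There exist*

- *a length $F\ge2$ with $\log F\le\mathrm{poly}(\log(2npq))$;*
- *at most $(1+1/p)F$ decoding columns, including all unit columns;*
- *a list of at most $18pqF$ shared atoms on these columns;*

*such that each $\mathbf v_u\otimes\mathbf I_F$ is a sum of at most $9pF$ shared atoms and at most $36p\ell F/q$ further atoms. The further atoms may depend on $u$, but they lie on the same columns.*

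**Proof:** Take the array of Lemma IV.1 with $\eta=1$, and replace it by $2p$ disjoint copies. Put $a=|\mathcal X|$. Then $a\ge2p$, $|\mathcal S|\le2qa$ and $|\mathcal C_u|\le2a/q$.

*1) Common columns.* Define $\mathbf E_u$ by

$$\mathbf v_u\otimes\mathbf I_a=\sum_{\sigma\in\pi_u(\mathcal X)}\mathbf w_\sigma\mathbf z_\sigma+\mathbf E_u. \tag{2}$$

Row $x$ of the sum in (2) equals

$$\sum_{u':\ \pi_{u'}(x)\in\pi_u(\mathcal X)}\mathbf z_{\pi_{u'}(x)} .$$

If $x\notin\mathcal C_u$, only $u'=u$ contributes. By (1), row $x$ of $\mathbf E_u$ is then supported on $[\ell]\times\mathcal C_u$. There are $|\mathcal C_u|$ other rows, so

$$\operatorname{rank}\mathbf E_u\le(\ell+1)|\mathcal C_u|\le4\ell a/q .$$

Write each $\mathbf E_u$ as a sum of $\operatorname{rank}\mathbf E_u$ products of a column and a row.

*2) Fewer columns.* Together with the $\mathbf w_\sigma$, these decompositions involve at most $(2q+n)a$ columns of length $a$. Apply Lemma IV.2 to their transposes, with $\eta=1$ and parameter

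$$q'=\lfloor a/(2p)\rfloor\ge a/(4p).$$

Let $F'$ be the resulting length, and put $F=aF'$. Take the transposed list as the decoding columns. Their number is at most $(a+2q')F'\le(1+1/p)F$.

For each original column $\mathbf w$, the columns of $\mathbf w\otimes\mathbf I_{F'}$ lie in the span of at most $(1+2a/q')F'\le9pF'$ decoding columns. Hence, for any row $\mathbf z$, the matrix

$$(\mathbf w\mathbf z)\otimes\mathbf I_{F'}=(\mathbf w\otimes\mathbf I_{F'})(\mathbf z\otimes\mathbf I_{F'})$$

is a sum of at most $9pF'$ atoms.

Tensor (2) with $\mathbf I_{F'}$ and expand every product in this way, using one fixed expansion for each $\mathbf w_\sigma\mathbf z_\sigma$. The atoms in these fixed expansions are the shared atoms. There are at most $2qa\cdot9pF'=18pqF$ of them, and user $u$ uses at most $a\cdot9pF'=9pF$. The expansion of $\mathbf E_u$ has at most $(4\ell a/q)\cdot9pF'=36p\ell F/q$ atoms. The bound on $\log F$ follows from the two applications of Lemma IV.1. $\blacksquare$

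Relative to $F$, neither the size of the shared list nor the number of shared atoms used depends on $n$. This is what allows the lemma to be iterated.

## V. Constructions for the Full Space

### A. Doubling and merging

**Proof of Theorem III.3:** Put $p=h^2$. For $j=0,\dots,h$ we construct a length $F^{(j)}$, decoding columns, and two lists of atoms, called *main* and *spare*. They satisfy the following conditions.

(a) There are at most $(1+1/p)^jF^{(j)}$ columns.

(b) There are at most $s_jF^{(j)}$ main atoms and at most $r_jF^{(j)}$ spare atoms, for integers $s_j,r_j$ specified below.

(c) For every $\mathbf d\in\mathbb F_2^{2^j}$, the matrix $\mathbf d\otimes\mathbf I_{F^{(j)}}$ is a sum of at most $36pF^{(j)}$ main atoms and at most $(2^j-1)2^{-h}F^{(j)}$ spare atoms.

Note that $(1+1/p)^j\le e^{1/h}\le1+2/h\le2$. Repeated atoms cancel over $\mathbb F_2$, so the atoms in (c) may be taken to be distinct.

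For $j=0$, take $F^{(0)}=1$, the column $(1)$, the main atom $(1)$, $s_0=1$ and $r_0=0$. Suppose that level $j<h$ has been built, and write $F=F^{(j)}$.

*1) Doubling.* Replace every atom $\mathbf f\mathbf z$ by the two atoms $\mathbf f[\mathbf z\ \ \mathbf 0]$ and $\mathbf f[\mathbf 0\ \ \mathbf z]$. The columns do not change. With $\ell=2s_j$, there are now at most $\ell F$ main atoms. Applying (c) to both halves of $\mathbf d\in\mathbb F_2^{2^{j+1}}$ gives a representation with at most $72pF$ main atoms.

*2) Batching.* On each column, divide the list of main atoms into as few *segments* of size at most $\ell$ as possible. This division does not depend on $\mathbf d$. There are at most $2F$ columns, so there are at most $3F$ segments.

Within each segment, divide the atoms used by $\mathbf d$ into as few *batches* of size at most $72p$ as possible. This gives at most $F+3F=4F$ batches.

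Consider a segment on column $\mathbf f$. Let $\mathbf H$ be the matrix whose rows are the rows of its atoms, filled with zeros to $\ell$ rows. The sum of a batch in this segment is $\mathbf f\mathbf v\mathbf H$, where $\mathbf v\in\mathbb F_2^\ell$ has weight at most $72p$.

*3) Merging.* Apply Lemma IV.3 to all $n_j\le(\ell+1)^{72p}$ vectors of weight at most $72p$, with $q=144p\ell2^h$. Let $F'$ be the resulting length, and set $F^{(j+1)}=FF'$. The new columns are all products $\mathbf f\otimes\mathbf f'$ of an old column and a column from the lemma. This gives (a).

If the lemma gives $\mathbf v\otimes\mathbf I_{F'}=\sum_i\mathbf f'_i\mathbf z'_i$, then

$$(\mathbf f\mathbf v\mathbf H)\otimes\mathbf I_{F'}=\sum_i(\mathbf f\otimes\mathbf f'_i)\,\big(\mathbf z'_i(\mathbf H\otimes\mathbf I_{F'})\big). \tag{3}$$

Thus each pair of a segment and an atom from the lemma defines a new atom. Call it main if the atom from the lemma is shared, and spare otherwise.

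Each old spare atom is expanded as

$$(\mathbf f\mathbf z)\otimes\mathbf I_{F'}=\sum_{x\in[F']}(\mathbf f\otimes\mathbf e_x^\top)(\mathbf z\otimes\mathbf e_x),$$

and these $F'$ atoms are spare. They lie on new columns because the lemma includes all unit columns.

*4) Counting.* By (3), $\mathbf d$ uses at most $4F\cdot9pF'=36pFF'$ main atoms. Each batch also produces at most $36p\ell F'/q=2^{-h}F'/4$ spare atoms. The number of spare atoms used is therefore at most

$$\big(2(2^j-1)+1\big)2^{-h}FF'=(2^{j+1}-1)2^{-h}FF'.$$

This gives (c). Condition (b) holds with

$$s_{j+1}=54pq=15552\,p^2\,2^h s_j,\qquad r_{j+1}=2r_j+n_j .$$

Consequently $\log s_j=O(h^2)$, while $\log n_j$ and $\log(1+r_j)$ are $O(h^4)$. Every level has $1\le\log F'\le\mathrm{poly}(h)$, because the parameters passed to Lemma IV.3 involve $s_j$ but not $F^{(j)}$.

Set $F_h=F^{(h)}$ and join the two lists. Each $\mathbf d$ then uses at most $(36p+1)F_h\le37h^2F_h$ atoms. $\blacksquare$

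### B. Tables

**Lemma V.1.** *Let $h\ge2$, $T\ge1$ and $L=\lceil T/2^h\rceil$. There is a private linear scheme of length $F_h$ and access $1+3/h$ that broadcasts $N\le2^{L\,\mathrm{poly}(h)}$ bits and uses at most $3F_h$ random bits.*

**Proof:** Write $F=F_h$. Extend $\mathbf Y$ and $\mathbf d$ by zeros to $L$ blocks of size $2^h$, and use Theorem III.3 in every block. All blocks have the same $K\le(1+2/h)F$ columns. There are $LS$ atoms in all, where $S\le2^{\mathrm{poly}(h)}$. Each $\mathbf d$ uses at most $37h^2LF$ of them.

Put $t=37h^3L$. On each column, divide the atoms used by $\mathbf d$ into as few groups of size at most $t$ as possible. A column with no used atom gets one empty group. The number of groups is at most

$$K+F/h\le(1+3/h)F.$$

Let group $i$ lie on column $\kappa(i)$, and let $\mathbf z_i$ be the sum of its rows. Then

$$(\mathbf d\otimes\mathbf I_F)\mathbf y=\sum_i\mathbf f_{\kappa(i)}\,(\mathbf z_i\mathbf y). \tag{4}$$

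It therefore suffices to tabulate $\mathbf z\mathbf y$ for every sum $\mathbf z$ of the rows of at most $t$ atoms. Since $t\ge L$, the number of entries is at most

$$\binom{LS+t}{t}\le\big(e(S+1)\big)^t\le2^{L\,\mathrm{poly}(h)}.$$

For privacy, the server draws $\boldsymbol\rho$ uniformly from $\{\boldsymbol\rho\in\mathbb F_2^K:\sum_\kappa\rho_\kappa\mathbf f_\kappa=\mathbf 0\}$. Independently, it draws $\boldsymbol\xi$ uniformly from $\mathbb F_2^F$. It broadcasts each table entry with every sum of at most two coordinates of $(\boldsymbol\rho,\boldsymbol\xi)$ added. This multiplies the table size by at most $(3F+1)^2$.

Suppose that a client has $b+1$ groups on column $\kappa$. It reserves $b$ coordinates of $\boldsymbol\xi$ that it uses on no other column, say $\xi_1,\dots,\xi_b$. At most $F/h$ coordinates are needed in total. It reads the entries for these groups with the masks

$$\rho_\kappa+\xi_1,\quad\xi_1+\xi_2,\quad\dots,\quad\xi_b,$$

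or with the single mask $\rho_\kappa$ if $b=0$.

These masks are uniform subject to having sum $\rho_\kappa$. The client's full mask vector $\boldsymbol\mu$ is thus uniform subject to $\sum_i\mu_i\mathbf f_{\kappa(i)}=\mathbf 0$. Hence (4) still holds for the masked bits, and these bits are uniform subject to (4). Their distribution depends only on $\mathbf d\mathbf Y$. $\blacksquare$

**Proof of Theorem III.2:** Choose an integer $C_1\geq1$ such that $\log F_h\le h^{C_1}$ and $\log N\le Lh^{C_1}$ in Lemma V.1 for all $h\ge2$. Given a large $F$, put

$$h=\lfloor(\log F)^{1/(C_1+1)}\rfloor .$$

Then $F\ge hF_h$. Padding gives access at most $(1+3/h)(1+1/h)$, which is at most $k$ for large $F$. The cost is at most $(1+1/h)N/F_h\le N$. For large $F$,

$$\log N\le(T2^{-h}+1)h^{C_1}\le T2^{-h/2}+\log F.$$

The theorem follows with $c=1/(C_1+2)$. $\blacksquare$

### C. Compressing the tables

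When $2^h\ge T$, the tables have quasi-polynomially many entries. We can now afford to apply Lemma IV.2 with one user for each entry.

**Proof of Theorem III.1:** The lower bound is proved in Appendix 2. For the upper bound, let $T$ be large in terms of $k$, and put $h=\lceil\log T\rceil$.

*1) Compression.* Lemma V.1 gives $N\le2^{\mathrm{poly}(h)}$ linear forms $\mathbf v_1,\dots,\mathbf v_N$ in $\ell=(T+3)F_h$ input bits, counting the random bits. Apply Lemma IV.2 to these forms with

$$\eta=\frac1h,\qquad q=\left\lceil\frac{(1+h^{-1/2})\,\ell}{k-1}\right\rceil .$$

Each position $x\in\mathcal X$ holds one copy of the scheme of Lemma V.1, with its own data and independent random bits. Together, the copies hold a data matrix $\tilde{\mathbf Y}$ with rows of length $\tilde F=F_h|\mathcal X|$. We have $T\le\tilde F\le2^{\mathrm{poly}(h)}$.

The server broadcasts the linear forms listed by Lemma IV.2. The cost is at most

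$$\frac{\ell+(1+\eta)q}{F_h}=(1+o(1))\frac{k}{k-1}T .$$

A client needs at most $(1+3/h)F_h$ table entries, the same ones in every copy. It reads the bits assigned to each of these entries by Lemma IV.2. Its access is at most

$$\Big(1+\frac3h\Big)\Big(1+(k-1)\frac{1+1/h}{1+h^{-1/2}}\Big)=k-\Omega_k(h^{-1/2}). \tag{5}$$

*2) Privacy.* Let $\mathcal C$ be the union of the collision sets of the client's entries. Then

$$|\mathcal C|\le\frac{4F_h}{q}|\mathcal X|\le\frac{4k}{T}|\mathcal X|.$$

By (1), the bits that the client reads are determined by all input bits of the copies in $\mathcal C$ and by its own table entries in the other copies. By Lemma V.1, their distribution depends only on $\mathbf d\tilde{\mathbf Y}$ and on a fixed set of at most $t=\lceil4k\tilde F/T\rceil$ columns of $\tilde{\mathbf Y}$.

We hide these columns by coset coding [13]. Let $b=\lceil\log\tilde F\rceil$. Evaluate the polynomials of degree less than $t$ over $\mathbb F_{2^b}$ at $\tilde F$ distinct points, and keep one fixed binary coordinate of each value. The resulting subspace $\mathcal K\subseteq\mathbb F_2^{\tilde F}$ has dimension at most $tb$. By interpolation, a uniform element of $\mathcal K$ is uniform on any $t$ coordinates.

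Let the $F^*=\tilde F-\dim\mathcal K$ rows of a matrix $\mathbf Q$ span a complement of $\mathcal K$. Given $\mathbf Y\in\mathbb F_2^{T\times F^*}$, the server applies step 1 to

$$\tilde{\mathbf Y}=\mathbf Y\mathbf Q+\mathbf W,$$

where the rows of $\mathbf W$ are independent and uniform in $\mathcal K$. The client recovers $\mathbf d\mathbf Y$ by reducing $\mathbf d\tilde{\mathbf Y}$ modulo $\mathcal K$.

Extend $\mathbf d$ to a basis $\mathbf d=\mathbf b_1,\mathbf b_2,\dots,\mathbf b_T$. The rows $\mathbf b_i\mathbf W$ are again independent and uniform in $\mathcal K$. On any $t$ columns, the rows $\mathbf b_i\tilde{\mathbf Y}$ with $i\ge2$ are therefore jointly uniform and independent of $\mathbf d\tilde{\mathbf Y}$. The distribution of $\mathbf d\tilde{\mathbf Y}$ depends only on $\mathbf d\mathbf Y$. Hence the scheme is private.

*3) Length.* Step 2 multiplies cost and access by $\tilde F/F^*\le1+\mathrm{poly}(h)/T$. Padding to any $F\ge hF^*$ multiplies them by at most $1+1/h$. By (5), the access remains at most $k$ for large $T$. Finally, $hF^*\le2^{(\log T)^C}$ for an absolute constant $C$. $\blacksquare$

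## VI. Related Work

Limited-access schemes were introduced in [2]. The order-optimal construction for $F=1$ is due to [1], and [3] analyzes the leakage from disclosed coefficient vectors. Local decoding of index codes goes back to Haviv and Langberg [5]. We measure access as Natarajan et al. [6] do. They determine rate–locality trade-offs for particular side-information graphs, including directed cycles.

For $F=1$, full-space covering is the problem of finding short binary linear covering codes. The same connection underlies access bounds for private information retrieval [16] and for linear computation [17]. The table construction of [1] is a form of the method of Arlazarov et al. [18].

Among results on data structures, Larsen and Williams [19] reduce the number of probes for matrix–vector products over the Boolean semiring. Their method does not apply to parities. Alman and Vassilevska Williams [20] answer queries for entries of a thin matrix product using less space than the product itself. In our terms, this is a gain from coding across bit positions for a listed set of clients, with a message length comparable to their number. Theorem III.1 serves all $2^T-1$ clients at quasi-polynomial length.

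Several ingredients come from earlier work. Lemma IV.2 is coded caching [7] for linear demands [9], with the cache counted as part of the access. Its array form follows [8], [10]. Lemma IV.1 adapts the shifts along nearly orthogonal directions used by Fischer et al. [11] and Kapralov [12] to construct induced matchings. The masks in Lemma V.1 are a standard randomized encoding [14], and hiding cache contents by secret sharing appears in [15]. The lower bound uses the chain-rule argument behind Shearer's inequality [21]. To our knowledge, Lemma IV.3 and the recursion that gives Theorem III.3 are new.

## Appendix 1

Here we prove Lemma IV.1. Put

$$\gamma=\frac{\eta^2}{12\log(2q)},\qquad D=\lceil2\gamma^{-2}\ln(2n)\rceil .$$

There are integer vectors $\mathbf a_1,\dots,\mathbf a_n\in\{-1,1\}^D$ with $|\langle\mathbf a_u,\mathbf a_{u'}\rangle|\le\gamma D$ for $u\ne u'$. They can be chosen greedily. Indeed, by Hoeffding's inequality, a random vector violates the condition with a given vector with probability at most $2e^{-\gamma^2D/2}\le1/n$.

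*One factor.* For an integer $1\le r\le3/\eta$, let

$$\mathcal X_r=(\mathbb Z_{rD})^D,\qquad \mathcal S_r=\mathcal X_r\times\{0,\dots,r-1\}.$$

Let $\theta_u(x)\in\{0,\dots,rD-1\}$ be the residue of $\langle\mathbf a_u,x\rangle$. Define

$$\pi_u(x)=(x-\lambda\mathbf a_u,\ \lambda),\qquad\text{where }\lambda=\lfloor\theta_u(x)/D\rfloor .$$

This map is injective. Since $\langle\mathbf a_u,\mathbf a_u\rangle=D$, every $(y,\lambda)$ in its image has $\theta_u(y)<D$.

If $x\in\mathcal C_u$, then $\theta_u(x-\lambda\mathbf a_{u'})<D$ for some $u'\ne u$ and $\lambda<r$. Hence $\theta_u(x)$ lies within cyclic distance $r\gamma D$ of $\{0,\dots,D-1\}$. For uniform $x$, the residue $\theta_u(x)$ is uniform. Therefore

$$\frac{|\mathcal C_u|}{|\mathcal X_r|}\le\frac{1+2r\gamma}{r}\le\frac1r\Big(1+\frac{\eta}{2\log(2q)}\Big).$$

*Products.* Put $J=\max\{0,\lfloor\log(\eta q)\rfloor\}$ and $r_0=\lceil q/2^J\rceil$. Then

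$$r_0\le3/\eta,\qquad q\le r_02^J\le(1+\eta)q,\qquad J+1\le\log(2q).$$

Take the Cartesian product of one factor with $r=r_0$ and $J$ factors with $r=2$. Let $\pi_u$ act on each factor separately. Then $|\mathcal S|=r_02^J|\mathcal X|$.

Each collision set of the product is contained in the product of the collision sets of the factors. Its density is thus at most

$$\frac{e^{\eta/2}}{r_02^J}\le\frac{1+\eta}{q}.$$

Finally, $\log|\mathcal X|\le D\log(2q)\log(3D/\eta)$, as required. $\blacksquare$

## Appendix 2

Here we prove the lower bound in Theorem III.1. Consider any scheme, and let $\mathbf Y$ be uniform. We may assume that $T$ is large and that $N\le T^2F$. Put

$$r=\lceil4\log T\rceil+1,\qquad\delta=\sqrt k/T.$$

Let $p_j$ be the fraction of nonzero $\mathbf d$ with $j\in\mathcal R_{\mathbf d}$. Then $\sum_jp_j\le kF$. Order the bits so that $p_1\ge\dots\ge p_N$. Define

$$\iota_j(\mathbf d)=I\big(Z_j;\mathbf d\mathbf Y\mid Z_{\mathcal R_{\mathbf d}\cap[j-1]}\big)$$

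for $j\in\mathcal R_{\mathbf d}$, and $\iota_j(\mathbf d)=0$ otherwise. Let $\iota_j$ be its average over nonzero $\mathbf d$. Decodability and the chain rule give $\sum_j\iota_j=F$.

Choose a uniformly random ordered basis $\mathbf b_1,\dots,\mathbf b_T$ of $\mathbb F_2^T$. Let $U$ be the span of its first $r$ vectors, and let $\mathbf Y_U=(\mathbf b_1\mathbf Y,\dots,\mathbf b_r\mathbf Y)$. For each fixed basis, put

$$a_j(U)=1-H(Z_j\mid Z_{[j-1]},\mathbf Y_U)\in[0,1],$$

and let $a_j$ be its expectation over the basis.

*First inequality.* The rows $\mathbf b_i\mathbf Y$ are independent. Hence, for each $J\le N$,

$$H(Z_{[J]}\mid\mathbf Y_U)\ge\sum_{i>r}I(Z_{[J]};\mathbf b_i\mathbf Y)\ge\sum_{i>r}\sum_{j\le J}\iota_j(\mathbf b_i).$$

Taking expectations gives

$$\sum_{j\le J}(1-a_j)\ge(T-r)\sum_{j\le J}\iota_j. \tag{6}$$

*Second inequality.* Let $\mathbf d\in U$ be nonzero, and let $j\in\mathcal R_{\mathbf d}$. Conditioning reduces entropy, so

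$$a_j(U)\ge H(Z_j\mid Z_{\mathcal R_{\mathbf d}\cap[j-1]})-H(Z_j\mid Z_{\mathcal R_{\mathbf d}\cap[j-1]},\mathbf d\mathbf Y)=\iota_j(\mathbf d).$$

Let $p_j(U)$ be the fraction of nonzero vectors of $U$ that read bit $j$. Put $\epsilon_j=\mathbb E|p_j(U)-p_j|$. Averaging the last inequality over $\mathbf d$ and then over the basis gives

$$\iota_j\le\mathbb E[p_j(U)a_j(U)]\le p_ja_j+\epsilon_j. \tag{7}$$

Any two distinct nonzero combinations of $\mathbf b_1,\dots,\mathbf b_r$ form a uniform pair of distinct nonzero vectors. The events that they read bit $j$ therefore have nonpositive covariance. It follows that

$$\operatorname{Var}p_j(U)\le\frac{p_j}{2^r-1}\le\frac{p_j}{T^4}.$$

By Cauchy–Schwarz, $\sum_j\epsilon_j\le\sqrt{NkF}/T^2\le\delta F$.

*Combining the inequalities.* Since $p_j$ is nonincreasing, summation by parts in (6), followed by (7), gives

$$(T-r)\sum_jp_j\iota_j\le\sum_jp_j(1-a_j)\le(k-1+\delta)F.$$

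Thus $\sum_jp_j\iota_j\le\tau F$, where $\tau=(k-1+\delta)/(T-r)$.

Put $w_j=\max\{0,\,2/\tau-p_j/\tau^2\}$. Then $0\le w_j\le2/\tau$ and $p_jw_j\le1$. By (7),

$$\sum_ja_j\ge\sum_jw_j(\iota_j-\epsilon_j)\ge\frac{2F}{\tau}-\frac{F}{\tau}-\frac{2\delta F}{\tau}=\frac{(1-2\delta)F}{\tau}.$$

Adding (6) with $J=N$ yields

$$\frac NF\ge(T-r)\Big(1+\frac{1-2\delta}{k-1+\delta}\Big)=\frac{k}{k-1}T-O_k(\log T).\qquad\blacksquare$$
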